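# Node-Wise Monotonicity of Sparse Resource Allocation via a Comparison Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a larger budget can harm an individual node under the sparse model predictive control (MPC) scheme of Wang, Zafar and Manchester for spreading processes. The optimal allocation may withdraw protection from an edge as the budget grows. Nevertheless, we show that with a one-step horizon the optimal exposure and priority of every node are nonincreasing in the budget, on every network. We also show that the feedback law is 1-Lipschitz from Hilbert's projective metric to the maximum norm. The monotonicity holds exactly for resource models that are convex in the logarithm of the rates. Both properties fail for every longer horizon, and monotonicity can fail along closed-loop trajectories. We therefore construct a schedule under which a larger budget never raises any infection probability at any time. With $e$ times the budget it matches the optimal exposure at all nodes simultaneously, and the factor $e$ cannot be improved.

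## I. Introduction

Interventions against epidemics and wildfires are often planned by minimizing a single measure of risk over a network, subject to a budget. Geometric programming makes this tractable for large networks [1], [2]. The logarithmic resource model of [3] encourages sparse solutions, and it was extended to several stages in [4]. Wang, Zafar and Manchester [5] applied the multi-stage problem in a receding horizon and studied the closed-loop risk bound.

The objective in these works is an aggregate, but the risk is borne by individual towns or people. A larger budget can only lower the optimal aggregate. It may also move a sparse line of defence elsewhere, so that a node loses protection which a smaller budget would have given it. Section V shows this on four nodes. It is then natural to ask whether a node can be worse off because more resources are available. A related question is whether a small error in the outbreak map can move the defence by a large amount.

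In fair division, the requirement that nobody loses from a larger endowment is called resource monotonicity [6]. The closest result we know is [7, Thm. 4.5]: maximizing a sum of transformed utilities in cake cutting is resource monotone if and only if the transformation is concave. There each agent values only its own share, whereas an intervention in a network affects every path through it. Lattice methods [8] give conditions under which the decision variables are monotone, which is false here. To our knowledge, neither question has been answered for the allocation problems of [1]–[5].

In this paper we answer both questions for the controller of [5]. With horizon one, a larger budget raises neither the bound on the infection that a node receives nor the bound on the damage that an outbreak there causes. Moreover, the feedback law has Lipschitz constant one, whatever the size or conditioning of the network. Both facts follow from a comparison principle: the optimality conditions preserve order in the priority vector and the *reciprocal* of the exposure vector. Once this order is identified, we use the extremal-ratio argument familiar from nonlinear Perron–Frobenius theory [9] and matrix scaling [10]. We then show that the conditions on the resource model and on the horizon are necessary.

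We also consider the stronger requirement that no node is harmed at any time step, and prove that its worst-case price is exactly a factor $e$ in budget. The averaging over a logarithmic range of budgets, and the final weighted sum in the lower bound, are adapted from the analysis of online bidding in [11]. What is new is that one allocation meets the guarantee at all nodes, and that the lower bound already holds for a spreading process on a directed path.

Section II sets up the model. Section III states the results, which are proved in Section IV. Section V gives an example that can be checked by hand.

**Notation.** Inequalities and suprema of vectors are taken entry by entry, and $u<v$ means that every entry is strictly smaller. We write $\mathbf 1$ for the vector of ones and $\rho$ for the spectral radius. For $u,v>0$, Hilbert's projective metric is
$$d_H(u,v)=\log\max_i\frac{u_i}{v_i}+\log\max_i\frac{v_i}{u_i}.$$

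## II. Problem Formulation

### A. Spreading Process over Networks

As in [5], the infection probabilities of $n$ nodes follow the discrete-time mean-field SIS model
$$x_i(k+1)=A_{ii}x_i(k)+(1-x_i(k))\sum_{j\ne i}A_{ij}x_j(k).\tag{1}$$
Here $A_{ii}=1-h\delta_i$ and $A_{ij}=h\beta_{ij}$, with recovery rates $\delta_i$ and spreading rates $\beta_{ij}$. We take the time step $h$ small enough that $h(\delta_i+\sum_j\beta_{ij})\le1$ for all admissible rates. Then (1) preserves $[0,1]^n$, and its right-hand side is nondecreasing in $x$ and in $A$. This condition is needed only for statements about (1).

### B. Intervention Model

There are finitely many actions $a$, with intensities $0\le U_a\le\overline U_a<\infty$. They change the current matrix to
$$A(U)=A_0+\sum_a e^{-U_a}b_ad_a,\tag{2}$$
where $A_0\geq0$, and the columns $b_a$ and rows $d_a$ are nonnegative and nonzero. Changes persist for all later times.

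In [5], an action multiplies one rate $\beta_{ij}$, or one gap $\overline\Delta_i-\delta_i$ with $h\overline\Delta_i\le1$, by $e^{-U_a}$. In both cases $b_ad_a$ has a single nonzero entry. Model (2) also covers a vaccination that scales all rates into a node.

### C. Risk Model

Let $C>0$ be the row vector of node costs $c_i$. Let the discount factor $\alpha\in(0,1]$ satisfy $\alpha\rho(A(0))<1$. Given the current state $x$ and a regularization $\epsilon>0$, put $s=x+\epsilon\mathbf 1$ and
$$p(U)=C(I-\alpha A(U))^{-1},\qquad z(U)=(I-\alpha A(U))^{-1}s.\tag{3}$$
The regularized risk bound is $F(U)=p(U)s=Cz(U)$.

The row $p$ is the *priority vector* of [5], and $p_i$ bounds the damage caused by an outbreak at node $i$. We call $z$ the *exposure vector*. Since $x(k+\ell)\le A(U)^\ell s$ whatever further resources are applied, $z_i$ bounds the discounted infection probability $\sum_\ell\alpha^\ell x_i(k+\ell)$ of node $i$.

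### D. Resource Model

An allocation costs $G(U)=\sum_ag_a(U_a)$. Unless stated otherwise, each $g_a$ is continuous, convex and strictly increasing, with $g_a(0)=0$. The *logarithmic model* of [3]–[5] is $g_a(U_a)=W_aU_a$, with weights $W_a>0$.

### E. Problem Statement

After the priority variables are eliminated, the relaxed optimal control problem (OCP) of [5], with horizon $L$ and per-step budget $\Gamma$, reads
$$\begin{aligned}\min\quad&\textstyle\sum_{\ell\geq0}\alpha^\ell C\hat x(\ell)\\ \text{s.t.}\quad&\hat x(0)=s,\quad \hat x(\ell+1)=A(U^{\min(\ell,L-1)})\hat x(\ell),\\&0=U^{-1}\le U^0\le\dots\le U^{L-1}\le\overline U,\\&G(U^\ell)-G(U^{\ell-1})\le\Gamma,\quad \ell=0,\dots,L-1.\end{aligned}\tag{4}$$
The controller applies $U^0$ and solves (4) again from the new state and rates. For $L=1$, the horizon used in [5] to compare budgets, the decision is
$$U^*(C,s,\Gamma)=\arg\min\{F(U):0\le U\le\overline U,\ G(U)\le\Gamma\}.\tag{5}$$
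The minimizer is unique, as shown in Section IV. We write $p^*=p(U^*)$ and $z^*=z(U^*)$, and omit arguments that are held fixed. Our aim is to determine how the individual entries of $U^*$, $p^*$ and $z^*$ depend on the budget and the data.

## III. Monotone Resource Allocation

### A. Comparison Principle

We first replace the budget by a price. Let $U^\circ(C,s)$ be the minimizer of $F+G$ over $0\le U\le\overline U$.

**Proposition 1.** *Let $U=U^\circ(C,s)$ and $U'=U^\circ(C',s')$ for positive data. Let $(p,z)$ and $(p',z')$ be the corresponding vectors (3).*

*(a) If $C'\le\theta C$ and $s\le\theta s'$ for some $\theta>0$, then $p'\le\theta p$ and $z\le\theta z'$.*

*(b) If $C'=C$ and $s\le s'$, then $G(U)\le G(U')$, with equality only if $U=U'$.*

### B. One-Step Controller

The next theorem shows that no node loses from a larger budget, or from a smaller outbreak elsewhere.

**Theorem 2.** *If $\Gamma'\geq\Gamma\geq0$, $0<s'\le s$ and $0<C'\le C$, then*
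$$z^*(C,s',\Gamma')\le z^*(C,s,\Gamma),\qquad p^*(C',s,\Gamma')\le p^*(C,s,\Gamma).$$
*In particular, the exposure and the priority of every node are nonincreasing in the budget.*

**Theorem 3.** *Let $U=U^*(C,s,\Gamma)$ and $U'=U^*(C',s',\Gamma)$ for any positive data. Then*
$$\|U-U'\|_\infty\le d_H(s,s')+d_H(C,C').\tag{6}$$
*If $C'=C$, then also $z(U')\le e^{d_H(s,s')}z(U)$, where both exposures are evaluated with $s$. The constant one in (6) is best possible for the logarithmic model.*

**Remark 4.** Suppose that every infection probability is estimated to within $\pm10\%$. Then every spreading rate chosen by the controller is within a factor $11/9$ of the correct one. These errors do not compound along paths, since no exposure grows by more than the same factor. The bounds do not involve $n$, $\epsilon$, the weights or the margin $1-\alpha\rho(A(0))$.

### C. Other Resource Models and Horizons

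The following propositions mark the limits of Theorems 2 and 3. Proposition 5 shows that the logarithmic model lies on the boundary of the class of monotone resource models. Proposition 6 concerns longer horizons and the closed loop.

**Proposition 5.** *Suppose that only spreading rates are controlled, and that lowering $\beta_{ij}$ from $\beta^1$ to $\beta^2$ costs*
$$W_{ij}\bigl[\phi(-\log\beta^2)-\phi(-\log\beta^1)\bigr],$$
*where $\phi$ is twice continuously differentiable and $\phi'>0$. The optimal exposures in (5) are nonincreasing in $\Gamma$ for all networks and data if and only if $\phi$ is convex.*

The logarithmic model has $\phi(u)=u$. A cost proportional to $\beta^1-\beta^2$ has $\phi(u)=-e^{-u}$, so it is not monotone.

**Proposition 6.** *For the logarithmic model, each of the following occurs on some network with eight nodes.*

*(a) Given $L\geq2$ and $\Gamma,\mu>0$, there are two states with $d_H(s,s')\le\mu$ at which the decisions $U^0$ of (4) differ by more than $\Gamma/3$ in some entry.*

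*(b) Given $L\geq1$ and $M>1$, an increase of the budget multiplies the closed-loop value of $\sum_k\alpha^kx_i(k)$ at some node by more than $M$. For $L\geq2$, the same holds for the predicted exposure $\sum_\ell\alpha^\ell\hat x_i(\ell)$ at the first time step.*

### D. Nested Allocation

Theorem 2 concerns a single decision, and by Proposition 6(b) it does not survive replanning. We now use it to build a schedule that is monotone for the nonlinear process itself. Fix $C$, $s$ and the logarithmic model, and define
$$\widehat U(\Gamma)=\int_0^1U^*(e^{-\tau}\Gamma)\,d\tau,\qquad\widetilde U(\Gamma)=\sup_{0\le\gamma\le\Gamma}\widehat U(\gamma).\tag{7}$$

**Theorem 7.** *The allocation (7) has the following properties.*

*(a) The cumulative schedule $U(k)=\widetilde U((k+1)\Gamma)$ is nondecreasing, is bounded by $\overline U$, and spends at most $\Gamma$ per step. Under this schedule, every $x_i(k)$ in (1) is nonincreasing in $\Gamma$.*

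*(b) For every $\Gamma\geq0$,*
$$z(\widetilde U(e\Gamma))\le z^*(\Gamma),\qquad p(\widetilde U(e\Gamma))\le p^*(\Gamma).$$

*(c) The bound (6) holds with $\widetilde U$ in place of $U^*$.*

The factor $e$ is optimal, even if only the total risk bound has to be matched.

**Theorem 8.** *For every $r<e$, there are a process on a directed path and budgets $\Gamma_1<\dots<\Gamma_N$ such that no allocations $U^1\le\dots\le U^N$ satisfy*
$$G(U^j)\le r\Gamma_j,\qquad F(U^j)\le F(U^*(\Gamma_j)),\qquad j=1,\dots,N.\tag{8}$$
*On this path, any rule for which $x(1)$ is nonincreasing in the budget must choose allocations that are nondecreasing in the budget. Hence no such rule achieves the factor $r$.*

**Remark 9.** The schedule uses a fixed outbreak map and no feedback. This suits a defence that is built up over time against an outbreak whose starting time is unknown. The benchmark in Theorem 7(b) may redistribute all accumulated resources at each step. We make no comparison with the optimal cost of (4) for $L\geq2$.

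## IV. Proofs

We begin with two observations that are used throughout.

First, by the Neumann series, each entry of $p(U)$ and $z(U)$ is a nonnegative combination of terms $\exp(-\sum_an_aU_a)$ with integers $n_a\geq0$. It is therefore convex and nonincreasing in $U$. The series for $F$ contains $\alpha(Cb_a)(d_as)e^{-U_a}$ for every $a$. Hence $F$ is strictly convex, and $U^*$ and $U^\circ$ are unique. The *marginal gain* of action $a$ is
$$f_a=-\frac{\partial F}{\partial U_a}=\alpha e^{-U_a}(pb_a)(d_az)>0.\tag{9}$$

Second, let $0<\Gamma<G(\overline U)$. Slater's condition holds at $U=0$, so $U^*$ minimizes $F+\lambda G$ over $0\le U\le\overline U$ for a multiplier $\lambda\geq0$. The value $\lambda=0$ would give $U^*=\overline U$, which is infeasible. Thus $\lambda>0$ and
$$G(U^*)=\Gamma,\qquad U^*=U^\circ(C,s/\lambda)=U^\circ(C/\lambda,s).\tag{10}$$

Several examples use the following *path instance* with parameters $n$ and $\kappa>0$. Action $a\in\{1,\dots,n-1\}$ controls the edge $a\to a+1$, and the recovery rates are fixed. We take $\alpha=1$, $h\beta=h\delta=1/2$, $c_i=e^{\kappa i}$, $s_i=e^{-\kappa i}/2$ and $\epsilon<\min_is_i$. Then
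$$c_iz_i(U)=\sum_{j\le i}\prod_{a=j}^{i-1}e^{\kappa-U_a},\qquad F(U)=\sum_ic_iz_i(U).\tag{11}$$

### A. Proof of Proposition 1

Let $f_a$ and $f'_a$ be the marginal gains at the two optima. We first show that
$$U'_a<U_a\ \Rightarrow\ f'_a\le f_a.\tag{12}$$
Let $\mu$ be the slope of the chord of $g_a$ over $[U'_a,U_a]$. By convexity, raising $U'_a$ by a small $\tau$ costs at most $\mu\tau$, and lowering $U_a$ by $\tau$ saves at least $\mu\tau$. Optimality of both points gives $f'_a\le\mu\le f_a$. The same implication holds with the two problems exchanged.

Let $t$ be the smallest number such that $p'\le tp$ and $z\le tz'$. We claim that, for every $a$,
$$e^{-U'_a}p'b_a\le t\,e^{-U_a}pb_a,\qquad e^{-U_a}d_az\le t\,e^{-U'_a}d_az'.\tag{13}$$
The first inequality is immediate if $U'_a\geq U_a$. Otherwise, (9) and (12) give
$$e^{-U'_a}p'b_a\le e^{-U_a}pb_a\,\frac{d_az}{d_az'}\le t\,e^{-U_a}pb_a.$$
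The second inequality is immediate if $U_a\geq U'_a$. Otherwise $f_a\le f'_a$, and so
$$e^{-U_a}d_az\le e^{-U'_a}d_az'\,\frac{p'b_a}{pb_a}\le t\,e^{-U'_a}d_az'.$$

By (2) and (13), we have $p'A(U')\le t\,pA(U)$ and $A(U)z\le tA(U')z'$. If $t>\theta$, then
$$\begin{aligned}p'&=C'+\alpha p'A(U')<tC+t\alpha pA(U)=tp,\\z&=s+\alpha A(U)z<ts'+t\alpha A(U')z'=tz'.\end{aligned}$$
This contradicts the minimality of $t$, which proves (a).

For (b), part (a) with $\theta=1$ gives $p'\le p$. Optimality of $U$ gives $ps+G(U)\le p's+G(U')$, and this is strict unless $U'=U$. The claim follows because $(p-p')s\geq0$. ∎

### B. Proof of Theorem 2

Put $U=U^*(C,s,\Gamma)$ and $U'=U^*(C,s',\Gamma')$. If $\Gamma=0$ or $\Gamma'\geq G(\overline U)$, then $U\le U'$, and the first inequality follows from the Neumann series. Otherwise, let $\lambda$ and $\lambda'$ be the multipliers in (10).

Suppose that $\lambda'\geq\lambda$. Then $s'/\lambda'\le s/\lambda$, while $G(U')=\Gamma'\geq\Gamma=G(U)$. Proposition 1(b) forces $U'=U$, and the inequality follows from $s'\le s$.

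Suppose that $\lambda'<\lambda$. We have $U'=U^\circ(C/\lambda',s')$ and $U=U^\circ(C/\lambda,s)$, with $C/\lambda\le C/\lambda'$ and $s'\le s$. Proposition 1(a), with $\theta=1$ and the two problems exchanged, gives the inequality.

Finally, replace $(A,C,s)$ by $(A^\top,s^\top,C^\top)$. This preserves $F$ and the form (2), and it exchanges $p$ and $z$. The second inequality thus follows from the first. ∎

### C. Proof of Theorem 3

By transposition and the triangle inequality, it suffices to treat $C'=C$. We may assume $0<\Gamma<G(\overline U)$, since otherwise $U=U'$. By (10), $U=U^\circ(C,\sigma)$ and $U'=U^\circ(C,\sigma')$, where $\sigma=s/\lambda$ and $\sigma'=s'/\lambda'$. Let $p,z,f$ and $p',z',f'$ refer to these two priced problems. Put
$$\theta_1=\max_i\frac{\sigma_i}{\sigma'_i},\qquad\theta_2=\max_i\frac{\sigma'_i}{\sigma_i},$$
so that $\theta_1\theta_2=e^{d_H(s,s')}$.

If $\theta_1\le1$ or $\theta_2\le1$, then $\sigma$ and $\sigma'$ are ordered. Since $G(U)=G(U')$, Proposition 1(b) gives $U=U'$.

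Otherwise, Proposition 1(a) applies with $\theta=\theta_1$, and also with $\theta=\theta_2$ after exchanging the problems. It gives $p'\le\theta_1p$ and $z'\le\theta_2z$. If $U'_a>U_a$, then (12) and (9) yield
$$f_a\le f'_a\le\theta_1\theta_2\,e^{U_a-U'_a}f_a.$$
Hence $U'_a-U_a\le d_H(s,s')$, and (6) follows by symmetry. The exposure bound follows from
$$(I-\alpha A(U'))^{-1}\sigma\le\theta_1z'\le\theta_1\theta_2(I-\alpha A(U))^{-1}\sigma.$$

For sharpness, take two disjoint edges with weights $1$ and $w$, leaving nodes $1$ and $2$. At an interior optimum, $U_1+wU_2=\Gamma$ and $U_1-U_2=\log(s_1/s_2)+\text{const}$. Multiplying $s_1$ by $e^\tau$, for small $\tau>0$, moves $s$ by $\tau$ in $d_H$ and moves $U_1$ by $\tau w/(1+w)$. Now let $w\to\infty$. ∎

### D. Proof of Proposition 5

Sufficiency is Theorem 2. For necessity, suppose that $\phi''(u_0)<0$. Choose $v>0$ such that $\psi(u)=\phi(u_0+u)-\phi(u_0)$ is strictly concave on $[0,2v]$. Then choose $w$ with
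$$\frac{\psi(2v)-\psi(v)}{\psi(v)}<w<1.$$
Take the path instance with $n=3$, unmodified rates $\beta=e^{-u_0}$, weights $(w,1)$ and $\overline U=(v,2v)$. The cost is $w\psi(U_1)+\psi(U_2)$. As $\kappa\to\infty$, $e^{-2\kappa}F$ tends uniformly to $e^{-U_1-U_2}$. The minimizers therefore accumulate at the feasible maximizers of $U_1+U_2$.

For $\Gamma=w\psi(v)$, the only maximizer is $(v,0)$. Indeed, $\psi(u)\geq\min(u,v)\psi(v)/v$. So any point with $U_2>0$ and $U_1+U_2\geq v$ costs more than $w\psi(v)$.

For $\Gamma'=\psi(2v)>\Gamma$, the only maximizer is $(0,2v)$. Indeed, by concavity, any point with $U_1>0$ and $U_1+U_2\geq2v$ costs at least
$$w\psi(U_1)+\psi(2v-U_1)\geq\psi(2v)+\frac{U_1}{v}\bigl[w\psi(v)-\psi(2v)+\psi(v)\bigr]>\Gamma'.$$

Thus, for large $\kappa$, every optimal $U_1$ at $\Gamma'$ is smaller than every optimal $U_1$ at $\Gamma$. Since $c_2z_2=1+e^{\kappa-U_1}$, the exposure of node 2 increases. ∎

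### E. Proof of Proposition 6

*a) A limiting model:* We use disjoint directed paths, with $\alpha=1$, fixed recovery rates, and $h\beta=1-h\delta=\eta$. Let $r_i\le4$ be the distance of node $i$ from the start of its path. Set $c_i=\eta^{-r_i}$ at the last node of each path, and $c_i=\eta$ elsewhere. Set $\epsilon=\eta^5$ and $\overline U_a=7\Gamma$.

Write $x_i=\eta^{r_i}\xi_i$. Initial values of $\xi$ are specified up to a common factor, chosen so that they are at most one. Unspecified initial values are zero. If node $i$ has predecessor $j$, then (1) becomes
$$\xi_i(k+1)=\eta\,\xi_i(k)+(1-\eta^{r_i}\xi_i(k))\,e^{-U_a(k)}\xi_j(k),$$
where $U_a(k)$ is the cumulative intensity on the edge $j\to i$, or zero if that edge is not controlled. The first node of a path has only the first term.

As $\eta\to0$, both this process and its linear prediction move $\xi$ forward by one edge per step, multiply it by $e^{-U_a(k)}$, and leave nothing behind. All sums over time are dominated by those of the uncontrolled linear system with $\eta=1/2$. The objectives therefore converge uniformly, and minimizers accumulate at minimizers of the limit. It suffices to solve the limiting problems and to check that the relevant decisions are unique.

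Each limiting objective is a sum of exponentials of linear forms. A plan is optimal if every stage spends its whole budget on actions with the largest marginal gain per unit of resource at that stage. By strict convexity of the exponential, all minimizers have the same exponents, and hence the same marginal gains.

*b) Horizon $L\geq2$:* Take the paths $1\to2\to3$, $4\to5$ and $6\to7\to8$. Actions $1,\dots,4$ control the edges $1\to2$, $2\to3$, $4\to5$ and $7\to8$, with weights $(1,2,w,2w)$. The limiting objective is
$$\xi_1e^{-u_1-u_2}+\xi_4e^{-u_3}+\xi_6e^{-u_4},\qquad u=(U^0_1,U^1_2,U^0_3,U^1_4).$$
Let $u\geq0$ be such that $u_1+wu_3$ and $2u_2+2wu_4$ both equal the budget. Suppose that
$$(\xi_1,\xi_4,\xi_6)\propto(e^{u_1+u_2},\,we^{u_3},\,we^{u_4}).\tag{14}$$
The gains per unit of resource are then proportional to $(1,\frac12,1,\frac12)$ at stage 0, and to $(0,\frac12,0,\frac12)$ at stage 1. They vanish at later stages. So it is optimal to buy $u_1,u_3$ at stage 0 and $u_2,u_4$ at stage 1. Every minimizer has the same $u_3$ and spends all of stage 0 on actions 1 and 3, so $U^0$ is unique. If $u_4=0$, the same conclusions hold with $\xi_6=0$.

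For (a), apply (14), with the same constant of proportionality, to
$$u=\Bigl(\frac\Gamma2,0,\frac\Gamma{2w},\frac\Gamma{2w}\Bigr)\qquad\text{and}\qquad u'=\Bigl(0,\frac\Gamma2,\frac\Gamma w,0\Bigr).$$
All ratios $s'_i/s_i$ lie between $e^{-\Gamma/(2w)}$ and $e^{\Gamma/(2w)}$, so $d_H(s,s')\le\Gamma/w$. The limiting values of $U^0_1$ differ by $\Gamma/2$. Take $w$ large and then $\eta$ small.

For (b), take $w=4$ and $(\xi_1,\xi_4,\xi_6)\propto(e^{3\Gamma/2},4,0)$. The solution is $u=(\Gamma,\Gamma/2,0,0)$ for budget $\Gamma$, and $u=(0,3\Gamma,3\Gamma/2,0)$ for budget $6\Gamma$. Both the predicted and the closed-loop sum of $\xi_2$ over time tend to $\xi_1e^{-u_1}$. The larger budget multiplies this by $e^\Gamma$, and $\Gamma$ is arbitrary.

*c) Horizon $L=1$:* Take the paths $1\to2\to3\to4\to5$ and $6\to7\to8$. Three actions control the edges $2\to3$, $4\to5$ and $7\to8$, with weights $(1,2,5)$. Let $(\xi_1,\xi_4,\xi_6)\propto(e^\Gamma,1,5e^{-\Gamma})$. In terms of cumulative intensities, the limiting objective at $k=0$ is proportional to
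$$e^{\Gamma-U_1-U_2}+e^{-U_2}+5e^{-\Gamma-U_3}.$$
At $k=1$, the middle term is replaced by a constant. The optimal decisions are as follows.

| Budget | $k$ | $U(k)$ | Gains per unit of resource |
|---|---|---|---|
| $\Gamma$ | 0 | $(\Gamma,0,0)$ | $(1,1,e^{-\Gamma})$ |
| $\Gamma$ | 1 | $(2\Gamma,0,0)$ | $e^{-\Gamma}(1,\frac12,1)$ |
| $3\Gamma$ | 0 | $(\Gamma,\Gamma,0)$ | $e^{-\Gamma}(1,1,1)$ |
| $3\Gamma$ | 1 | $(\frac32\Gamma,\Gamma,\frac12\Gamma)$ | $e^{-3\Gamma/2}(1,\frac12,1)$ |

At $k=0$, the three exponents determine $U$. At $k=1$, action 2 receives nothing, and the two exponents determine the rest. The closed-loop sum of $\xi_3$ tends to $\xi_1e^{-U_1(1)}$. The larger budget multiplies this by $e^{\Gamma/2}$, and $\Gamma$ is arbitrary. ∎

### F. Proof of Theorem 7

The feasible polytope in (5) depends continuously on $\Gamma$, and the minimizer is unique. Hence $U^*$ is continuous and (7) is well defined. Clearly $\widetilde U$ is nondecreasing, $\widetilde U(0)=0$ and $\widetilde U\le\overline U$.

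A change of variables gives $\widehat U(\gamma)=\int_{\gamma/e}^\gamma U^*(t)\,dt/t$. For $\Gamma\le\gamma\le\Gamma'$, the interval $[\gamma/e,\gamma]$ lies in $[\Gamma/e,\Gamma']$. Therefore
$$\widetilde U(\Gamma')\le\widetilde U(\Gamma)+\int_\Gamma^{\Gamma'}\frac{U^*(t)}{t}\,dt.$$
Since $G$ is linear and $G(U^*(t))\le t$, we obtain
$$G(\widetilde U(\Gamma'))-G(\widetilde U(\Gamma))\le\Gamma'-\Gamma.$$
So the schedule respects the per-step budget. Each matrix $A(U(k))$ is nonincreasing in $\Gamma$. The monotonicity of (1) and induction on $k$ complete the proof of (a).

For (b), we use in turn the monotonicity of $z(U)$, Jensen's inequality and Theorem 2:
$$z(\widetilde U(e\Gamma))\le z(\widehat U(e\Gamma))\le\int_0^1z^*(e^{1-\tau}\Gamma)\,d\tau\le z^*(\Gamma).$$
The same argument applies to $p$.

Part (c) holds because (6) is uniform in $\Gamma$, and averages and suprema preserve bounds in the maximum norm. ∎

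### G. Proof of Theorem 8

Fix integers $m\geq3$ and $N\geq1$, and a number $q>1$. Take the path instance with $n=m^N$, $\kappa=2\log n$ and $\overline U_a=\kappa n$. The *level* of edge $a$ is the least $l\in\{1,\dots,N\}$ such that $m^{N-l}$ divides $a$. Edges of level $l$ have weight $q^l$. Put $\Gamma_j=\kappa nq^j$.

We first bound the optimal risk. Place intensity $\kappa m^{N-j}$ on each of the $m^j-1$ edges of level at most $j$. This costs at most $\Gamma_j$. Any $t$ consecutive edges include at least $\lfloor t/m^{N-j}\rfloor$ of these, so each product in (11) is at most $\exp(\kappa(m^{N-j}-1))$. There are at most $n^2=e^\kappa$ products. Hence
$$F(U^*(\Gamma_j))\le\exp(\kappa m^{N-j}).\tag{15}$$

Now suppose that $0=U^0\le U^1\le\dots\le U^N$ satisfy (8). The edges of level at least $j$ form $m^{j-1}$ runs of $m^{N-j+1}-1$ consecutive edges. Each run contributes one product to $F(U^j)$. By (15), the total intensity of $U^j$ on each run is at least
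$$\kappa(m^{N-j+1}-1-m^{N-j})\geq\kappa m^{N-j+1}(1-2/m).$$

For $1\le i,l\le N$, let $\kappa n\,y_{il}\geq0$ be the sum of $U^i_a-U^{i-1}_a$ over the edges of level $l$. Adding the bounds for the runs gives
$$\sum_{i\le j}\sum_{l\geq j}y_{il}\geq1-\frac2m,\qquad j=1,\dots,N.$$
Summing over $j$ yields
$$\sum_{i,l}y_{il}\max(l-i+1,0)\geq N\Bigl(1-\frac2m\Bigr).\tag{16}$$

The budget constraints give $\sum_{i\le j}\sum_lq^ly_{il}\le rq^{\min(j,N)}$ for every integer $j\geq1$. Multiplying by $(q-1)q^{-j}$ and summing over all $j\geq1$ yields
$$\sum_{i,l}y_{il}\,q^{l-i+1}\le r\bigl(N(q-1)+1\bigr).\tag{17}$$
Since $q^t\geq e\max(t,0)\log q$ for all real $t$, (16) and (17) imply
$$r\geq e\Bigl(1-\frac2m\Bigr)\frac{N\log q}{N(q-1)+1}.$$
With $m=N$ and $q=1+N^{-1/2}$, the right-hand side tends to $e$ as $N\to\infty$. This contradicts $r<e$ for large $N$.

Finally, $0<x(0)<\mathbf 1$ on this instance, and
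$$x_{a+1}(1)=\tfrac12x_{a+1}(0)+\tfrac12(1-x_{a+1}(0))\,e^{-U_a}x_a(0).$$
This depends on the allocation only through $U_a$, and it is strictly decreasing in $U_a$. So $x(1)$ is nonincreasing in the budget only if every $U_a$ is nondecreasing. ∎

## V. An Illustrative Example

Consider a fire that spreads downwind through four cells, modeled by the path instance with $n=4$ and $e^\kappa=8$. We use the logarithmic model with weights $W=(2,1,2)$, so that the middle edge is the cheapest place for a firebreak. The bounds $\overline U$ are taken large enough to be inactive. With $v_a=8e^{-U_a}$, the marginal gains are
$$f_1=v_1\bigl(1+v_2(1+v_3)\bigr),\quad f_2=v_2(1+v_1)(1+v_3),\quad f_3=v_3\bigl(1+v_2(1+v_1)\bigr).$$
In each row of the table below, the budget is exhausted and $f_a/W_a$ is the same for all three edges. Each row is therefore the exact solution of (5).

| $\Gamma$ | Reduction factors $e^{U^*_a}$ | $f_a/W_a$ | Node risks $c_iz^*_i$ |
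|---|---|---|---|
| $\log90$ | $(1,\,90,\,1)$ | $36/5$ | $(1,\ 9,\ 9/5,\ 77/5)$ |
| $\log960$ | $(2,\,60,\,2)$ | $10/3$ | $(1,\ 5,\ 5/3,\ 23/3)$ |
| $\log12288$ | $(4,\,48,\,4)$ | $3/2$ | $(1,\ 3,\ 3/2,\ 4)$ |

The smallest budget is spent entirely on the middle edge, which is the only edge into cell 3. As the budget grows, this firebreak is weakened, and its spreading rate rises by a factor $15/8$. The probability that cell 3 burns at the next time step therefore increases with the budget, which is the effect that the schedule of Theorem 7 removes. Its exposure nevertheless falls, in line with Theorem 2, because the new protection upstream outweighs what it has lost.
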